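# State-constrained optimal control with incommensurate delays: regularity of multipliers and the break-up of boundary and singular arcs

Claude

*Autonomous unpublished manuscript*

2020 *Mathematics Subject Classification.* 49N60, 49K21, 34K35.

*Key words and phrases.* Retarded optimal control problems, incommensurate delays, pure state constraints, regularity of multipliers, boundary arcs, singular arcs.

**Abstract**

Extremals of control problems with arbitrary constant delays, mixed constraints and pure state constraints are analyzed. Under a first order constraint qualification and a strong convexity condition, the control is a Lipschitz function plus a sum of jumps, and the multiplier of the state constraint is a bounded density plus a sum of atoms. Jumps and atoms lie on an explicit countable set and decay exponentially along it. With one control delay this set is finite, whatever the state delays.

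Regular multipliers do not imply the usual decomposition into arcs. A scalar linear-quadratic problem with two control delays is shown to have finitely many boundary arcs if the ratio of the delays is rational. If the ratio is irrational and the horizon is at least the sum of the delays, its contact set is nowhere dense and has positive measure, and this persists under small perturbations of the integrand. For a class of second order constraints with incommensurate control delays, boundary arcs are absent for almost all coefficients unless the control joins its history continuously. Finally, a problem with polynomial data, one state delay and one control delay of irrational ratio is constructed whose unique optimal control is not Riemann integrable.

## 1 Introduction

Constrained optimal control problems are usually analyzed and solved by splitting the time interval into interior, boundary, bang-bang and singular arcs. For systems with delays, this picture rests on a transformation to an undelayed problem, known under the name of Guinn [14] and traced back to Warga in [4]. The transformation requires commensurate delays. Göllmann, Kern and Maurer [12] used it to obtain a minimum principle with mixed control–state constraints, and Göllmann and Maurer [13] treated multiple delays. Boccia and Vinter [4] proved a maximum principle without commensurability. Pure state constraints in retarded systems were studied by Angell and Kirsch [2] and Vinter [19], with multipliers that are general measures.

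Without delays much more is known. Hager [15] and Malanowski [16] proved Lipschitz continuity of controls and multipliers for first order constraints, a fact that underlies the error analysis of Euler's method [8]. Galbraith and Vinter [11] obtained Lipschitz controls under positive linear independence. Frankowska [10] studied the regularity of the adjoint, and Bonnans [5] treated constraints of arbitrary order. For linear differential-difference boundary value problems without inequality constraints, it is known that incommensurate shifts can destroy smoothness on a dense set; see Skubachevskii [17].

The paper [12] closes with several open problems. One is to find conditions under which the multipliers of pure state constraints in retarded problems are regular. Another is to develop the theory of bang-bang and singular arcs begun by Soliman and Ray [18]. The rationality of the delay ratio is regarded there as a technical assumption.

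Our first aim is to solve the regularity problem for first order constraints and strongly convex Hamiltonians, with no assumption on the ratios of the delays (Theorem 4.2). With incommensurate control delays, infinitely many instants interact through the minimum condition, so that Hager's induction over active sets is not available. We use instead an estimate for the densities of the differentiated optimality system, with exponential weights in the manner of Combes and Thomas [6].

Our second aim is to show that, for the *arc structure*, rationality is essential. With an irrational ratio, a boundary arc or a singular arc can break up into a nowhere dense set of positive measure (Theorems 5.1 and 7.1). For singular arcs this happens within the problem class of [12] itself. The phenomenon differs from Fuller's chattering [20], where switchings accumulate at a junction point. We are not aware of earlier results of either kind for retarded problems.

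Section 2 states the problem, and section 3 records the necessary conditions. The regularity theorem is proved in section 4. Section 5 treats a first order constraint in an analytical example, section 6 concerns second order constraints, and section 7 concerns singular controls.

## 2 Optimal control problems with delays and state constraints

Let $0=r_0<\dots<r_l$ be the state delays and $0=s_0<\dots<s_d$ the control delays. For $x(t)\in\mathbb R^n$ and $u(t)\in\mathbb R^m$ put
$$X(t)=(x(t-r_j))_{j=0}^l,\qquad U(t)=(u(t-s_j))_{j=0}^d .$$
The corresponding arguments of the data are written $x_j$ and $u_j$. Problem (P) is
$$\text{Minimize}\quad g(x(T))+\int_0^T L(t,X(t),U(t))\,dt$$
subject to
$$\begin{aligned}
&\dot x(t)=f(t,X(t),U(t)),\quad C(t,X(t),u(t))\le 0 &&\text{for a.e. }t\in[0,T],\\
&S(t,x(t))\le0&&\text{for all }t\in[0,T],\\
&x=\varphi\text{ on }[-r_l,0],\quad u=\psi\text{ on }[-s_d,0),\quad w(x(T))=0.
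\end{aligned}$$
The functions $g,L,f,w,C,S$ are of class $C^2$, and $w,C,S$ may be vector valued. The histories $\varphi,\psi$ are Lipschitz. Controls are essentially bounded, so $X$ is Lipschitz. The problem of [12] is the case $l,d\le1$ without $S$.

We write $*$ for transposition, $\chi$ for the indicator function of $[0,T]$, and $|Z|$ for the Lebesgue measure of a set $Z$. The letter $K$ denotes constants that may change from line to line. The Hamiltonian and the augmented Hamiltonian are
$$H=\lambda_0L+\lambda^*f,\qquad \mathcal H=H+\mu^*C .$$

Call $t,t'\in[0,T]$ *neighbours* if $|t-t'|\in\{s_1,\dots,s_d\}$. This defines a graph with distance $\operatorname{dist}$, whose connected components we call *orbits*. The *generation* of $t$ and the set of *breaking points* are
$$\operatorname{gen}(t)=\operatorname{dist}(t,\{0,T\}),\qquad \Gamma=\{t:\operatorname{gen}(t)<\infty\}.$$
At most $2(2k+1)^d$ points have generation $\le k$. The state delays play no part in these definitions.

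**Lemma 2.1.** *If the control delays are commensurate, in particular if $d\le1$, then $\Gamma$ is finite. Let $d=2$. If*
$$s_1/s_2\notin\mathbb Q\quad\text{and}\quad T\ge s_1+s_2, \tag{1}$$
*then the orbit of $0$ is dense in $[0,T]$. Otherwise $\Gamma$ is finite.*

*Proof.* The first claim is clear. Let $s_1/s_2$ be irrational. The map that sends $t<s_2$ to $t+s_1$ and $t\ge s_2$ to $t-s_2$ is an irrational rotation of $[0,s_1+s_2)$. If $T\ge s_1+s_2$, each of its steps joins neighbours. The orbit of $0$ is then dense in $[0,s_1+s_2)$, and further steps $+s_1$ make it dense in $[0,T]$. If $T<s_1+s_2$, our graph is the graph of the rotation with the interval $(T,s_1+s_2)$ deleted, so all orbits are finite. □

The threshold $s_1+s_2$ is that of the periodicity theorem of Fine and Wilf [9].

## 3 First order necessary optimality conditions

Let $(\hat u,\hat x)$ be admissible. The argument $(t)$ denotes evaluation along this pair. We call the pair an *extremal* if there are $\lambda_0\ge0$, a vector $\nu$, a function $\mu\in L^\infty$ and a finite vector measure $\eta$, not all zero, and a function $\lambda$ of bounded variation, that satisfy the following conditions.

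(i) *Adjoint equation:*
$$\lambda(t)^*=\lambda_0g_x+\nu^*w_x+\int_t^T\sum_{j=0}^l\chi(\tau+r_j)\mathcal H_{x_j}(\tau+r_j)\,d\tau+\sum_k\int_{(t,T]}S_{k,x}\,d\eta_k . \tag{2}$$

(ii) *Local minimum condition:*
$$\sum_{j=0}^d\chi(t+s_j)\,\mathcal H_{u_j}(t+s_j)=0\quad\text{for a.e. }t\in[0,T]. \tag{3}$$

(iii) *Complementarity:* $\mu\ge0$ and $\mu^*C=0$ a.e., and each $\eta_k$ is nonnegative and carried by $\{t:S_k(t)=0\}$.

**Assumption 3.1 (Constraint qualification).** There is $\alpha>0$ such that, for a.e. $t$,
$$\big|\beta^*C_u(t)+\zeta^*S_x(t)f_{u_0}(t)\big|\ge\alpha\,(|\beta|+|\zeta|) \tag{4}$$
for all $\beta$ supported on $\{i:C_i(t)>-\alpha\}$ and all $\zeta\ge0$ supported on $\{k:S_k(t)>-\alpha\}$.

For $\zeta=0$ this is a uniform version of the rank condition in [12]. For the state constraints it requires order one with respect to the current control, but only *positive* linear independence. The following proposition is obtained by a standard argument, which we include for completeness.

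**Proposition 3.2.** *A weak local minimum of (P) that satisfies (4) for $\zeta=0$ is an extremal.*

*Proof.* Near $\hat u$, the state is a $C^1$ function of $u\in L^\infty$ with values in $C[0,T]$. By Gronwall's lemma, its derivative $\xi$ in a direction $v$ satisfies $\|\xi\|_\infty\le K\|v\|_1$.

The problem now has finitely many equality constraints and two constraints given by convex cones with nonempty interior, in $L^\infty$ and in $C[0,T]$. For such $C^1$ problems the Fritz John rule holds [7]. It gives a nontrivial collection $\lambda_0\ge0$, $\nu$, $\eta\ge0$ and $0\le\mu\in(L^\infty)^*$, satisfying complementarity, for which the Lagrangian is stationary.

All terms in the derivative of the Lagrangian other than $\langle\mu,C_uv\rangle$ are bounded by $K\|v\|_1$. Hence so is this term. By complementarity, $\mu_i$ vanishes on functions supported in $\{C_i\le-\alpha\}$. Given $z\in L^\infty$, (4) provides a measurable $v$ with $|v|\le K|z|$ and $C_{i,u}v=z_i$ wherever $C_i>-\alpha$. Thus $|\langle\mu,z\rangle|\le K\|z\|_1$, and so $\mu\in L^\infty$.

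Define $\lambda$ by the linear Volterra equation (2). Integration by parts turns stationarity into (3). □

## 4 Regularity of controls and multipliers for arbitrary constant delays

**Assumption 4.1 (Convexity).** There is a closed ball $\mathcal B$ containing the values of $\hat u$ and $\psi$ on which all functions $C_i(t,\hat X(t),\cdot)$ are convex. Moreover, there are $c_1,\dots,c_d\ge0$ and $c_0>c_1+\dots+c_d$ such that
$$V^*H_{UU}(t,\hat X(t),U,\lambda(t))\,V\ \ge\ Q(V):=c_0|V_0|^2-\sum_{j=1}^dc_j|V_j|^2 \tag{5}$$
for all $t\in(0,T)$, $U\in\mathcal B^{d+1}$ and $V=(V_0,\dots,V_d)$.

For example, (5) holds if $\lambda_0=1$, $f$ is affine in $U$, and $L-c|u_0|^2$ is convex in $U$ for some $c>0$. We denote the distributional derivative by $D$.

**Theorem 4.2 (Structure of controls and multipliers).** *Let an extremal of (P) satisfy Assumptions 3.1 and 4.1. Then $\hat u$ and $\mu$ have representatives of bounded variation, and there are $K>0$ and $0<\rho<1$ such that, as measures on $(0,T)$,*
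$$|D\hat u|+|D\lambda|+|D\mu|+|\eta|\ \le\ K\Big(dt+\sum_{\tau\in\Gamma}\rho^{\operatorname{gen}(\tau)}\delta_\tau\Big). \tag{6}$$
*Thus $\eta$ is the sum of a bounded density and of atoms in $\Gamma$. Each of $\hat u,\lambda,\mu$ is the sum of a Lipschitz function and of jumps in $\Gamma$.*

In particular, take the problem of [12], with state delay $r$ and control delay $s$, and add pure state constraints. Under the two assumptions, and for *every* ratio $r/s$, the functions $\hat u,\lambda,\mu$ are piecewise Lipschitz. Jumps and atoms can occur only at the finitely many points $ks$ and $T-ks$.

The proof applies the following estimate twice.

**Lemma 4.3.** *On an orbit $O$ let $v(\tau)\in\mathbb R^m$, $p(\tau)=(p_0,\dots,p_d)(\tau)\in(\mathbb R^m)^{d+1}$ and $e(\tau)\ge0$ be given. Put $v=0$ and $p=0$ outside $[0,T]$, and let $V(\tau)=(v(\tau-s_j))_{j=0}^d$. Suppose that at every $\tau\in O$*
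$$\Big|\sum_{j}p_j(\tau+s_j)\Big|\le K_0\,e(\tau), \tag{7}$$
$$|p|\le K_0\,(|p_0|+|V|+e), \tag{8}$$
$$V^*p\ge Q(V)-K_0\,e\,(|V|+|p|+e). \tag{9}$$
*There are $\rho\in(0,1)$ and $K$, depending only on $K_0,Q,T$ and the control delays, such that*
$$|V(t)|+|p(t)|\le K\sum_{\tau\in O}\rho^{\operatorname{dist}(t,\tau)}e(\tau) \tag{10}$$
*for every $t\in O$ with $\sum_\tau\rho^{\operatorname{dist}(t,\tau)}|v(\tau)|<\infty$.*

*Proof.* Let $\frac12\le\rho<1$, put $\omega(\tau)=\rho^{\operatorname{dist}(t,\tau)}$, and write $\|a\|^2=\sum_\tau\omega(\tau)^2|a(\tau)|^2$. We have $\|v\|<\infty$ and may assume $\|e\|<\infty$. By (7) and (8),
$$|p(\tau)|\le K\Big(|V(\tau)|+e(\tau)+\sum_{j\ge1}|p(\tau+s_j)|\Big).$$
Iteration of this inequality leaves $[0,T]$ after a bounded number of steps. Hence $\|p\|\le K(\|v\|+\|e\|)$, with $K$ independent of $\rho$.

Neighbours satisfy $|\omega(\tau)^2-\omega(\tau')^2|\le K(1-\rho)\,\omega(\tau)\omega(\tau')$. Together with (7), this gives
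$$\sum_\tau\omega^2V^*p=\sum_\tau v(\tau)^*\sum_j\omega(\tau+s_j)^2p_j(\tau+s_j)\le K\|v\|\,\|e\|+K(1-\rho)\|v\|\,\|p\|.$$
Multiplying (9) by $\omega^2$ and summing, we obtain
$$\Big(c_0-\rho^{-2}\sum_{j\ge1}c_j-K(1-\rho)\Big)\|v\|^2\le K\|e\|\,(\|v\|+\|e\|).$$
Fix $\rho$ so close to $1$ that the bracket is positive. Then $\|v\|+\|p\|\le K\|e\|\le K\sum_\tau\omega(\tau) e(\tau)$, which implies (10). □

*Proof of Theorem 4.2.* We omit the hats. Put $P(t)=\mathcal H_U(t)^*$ on $(0,T)$ and $P=0$ elsewhere. Then (3) reads
$$\sum_jP_j(t+s_j)=0\quad\text{for a.e. }t\in(0,T). \tag{11}$$
We also extend $u$ and $\mu$ by zero outside $(0,T)$, and $\lambda$ by zero to the right of $T$. The function $U$ keeps its meaning and contains the history $\psi$. Let $\Gamma_0=\{0,T,s_1,\dots,s_d\}\cap[0,T]$. For $k\in\mathbb Z^d$ write $k\cdot s=\sum_j k_js_j$ and $|k|=\sum_j|k_j|$.

*Step 1: bounded variation.* Fix a small $h>0$ and put $\Delta F(\tau)=F(\tau+h)-F(\tau)$. For almost every $t$, all relations that hold almost everywhere are valid at every point $\tau$ of the orbit of $t$, and also at $\tau+h$ if $\tau+h<T$. On this orbit let
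$$v=\Delta u,\qquad p=\Delta P,\qquad e(\tau)=h+|\Delta\lambda(\tau)|+\mathbf 1_{\{[\tau,\tau+h]\cap\Gamma_0\ne\emptyset\}}.$$
We verify (7)–(9), together with
$$|\Delta\mu|\le K(|p_0|+|V|+e). \tag{12}$$
Where $e\ge1$, these inequalities hold because all quantities are bounded.

At the other points, (7) follows from (11), and $\Delta U=V+O(h)$. Inequality (8) holds because $P_j=H_{u_j}^*$ for $j\ge1$. If $|v|+h$ is below a fixed threshold, then $\Delta\mu$ is supported on $\{i:C_i(\tau)>-\alpha\}$. Since $C_u(\tau)^*\Delta\mu=p_0+O(|V|+e)$, condition (4) gives (12). Above the threshold, (12) follows from the boundedness of $\mu$.

To prove (9), let a prime denote values at $\tau+h$, and put $b(z)=C(\tau+h,X',z)-C(\tau,X,z)$. Convexity, complementarity and feasibility give
$$\begin{aligned}
v^*\Delta(C_u^*\mu)&\ge-\mu'^*C(\tau+h,X',u)-\mu^*C(\tau,X,u')\\
&\ge-\mu'^*b(u)+\mu^*b(u')\ \ge\ -Kh\,(|\Delta\mu|+|v|).
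\end{aligned}\tag{13}$$
By (5), we also have $\Delta H_U\,\Delta U\ge Q(\Delta U)-Ke|\Delta U|$. Adding these inequalities and using (12) proves (9).

Extend $e$ by zero outside $[0,T]$. Lemma 4.3 and (12) yield
$$|\Delta u(t)|+|\Delta P(t)|+|\Delta\mu(t)|\le K\sum_{k\in\mathbb Z^d}\rho^{|k|}e(t+k\cdot s).$$
Since $\lambda$ has bounded variation, $\int e\le Kh$. Integration in $t$ shows that $u,P,\mu$ have bounded variation. This step used (4) only for $\zeta=0$.

From now on, (4), (5), feasibility and $\mu^*C=0$ hold for the one-sided limits at every point of $(0,T)$.

*Step 2: densities along an orbit.* Define
$$\mathfrak e=\chi\,dt+\sum_{\tau\in\Gamma_0}\delta_\tau,\qquad M=|Du|+|DP|+|D\mu|+|\eta|+\mathfrak e,\qquad \Lambda=\sum_{k\in\mathbb Z^d}2^{-|k|}M(\,\cdot+k\cdot s).$$
The finite measure $\Lambda$ dominates all these translates. Given $t\in[0,T]$ and a point $\tau=t+k\cdot s$ of its orbit, let
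$$v(\tau),\quad p(\tau),\quad \beta(\tau),\quad \zeta(\tau),\quad e(\tau)$$
be the densities at $t$, with respect to $\Lambda$, of the translates by $k\cdot s$ of $Du$, $DP$, $D\mu$, $\eta$ and $\mathfrak e$, respectively.

An identity between measures, translated by $k\cdot s$, gives an identity between these densities for $\Lambda$-a.e. $t$. Only countably many identities are used below. For fixed $\rho<1$, the sum $\sum_\tau\rho^{\operatorname{dist}(t,\tau)}|v(\tau)|$ has $\Lambda$-integral at most $|Du|(\mathbb R)\sum_k\rho^{|k|}$, so it is finite $\Lambda$-a.e.

We claim that, for $\Lambda$-a.e. $t$, conditions (7)–(9) hold on the whole orbit with a constant independent of $t$, and that
$$|\beta|+|\zeta|\le K(|p_0|+|V|+e). \tag{14}$$
If $\tau\in\Gamma_0$, then $t$ is an atom of $\Lambda$ and $e(\tau)=1/\Lambda(\{t\})$. All densities are then bounded by $Ke(\tau)$, and the claim holds at $\tau$. For $\tau\notin\Gamma_0$, condition (7) follows by differentiating (11). The remaining inequalities at such points are proved in Steps 3 and 4.

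Put $y_k(\tau)=S_k(\tau,x(\tau))\le0$. Its derivative $\dot y_k=S_{k,t}+S_{k,x}f$ has bounded variation, and
$$\dot y_k(\tau-)\ge0\ge\dot y_k(\tau+)\quad\text{whenever }y_k(\tau)=0,\ 0<\tau<T. \tag{15}$$

*Step 3: $t$ is not an atom of $\Lambda$.* Then $U,\lambda,\mu$ are continuous at all points of the orbit. We use two facts about the non-atomic part $\widetilde DF$ of the derivative of a function $F$ of bounded variation [1, Theorem 3.96 and Proposition 3.92]:

* $\widetilde D(\Phi\circ F)=\Phi'(F)\widetilde DF$ for $\Phi\in C^1$;
* for scalar $F$, the measure $|\widetilde DF|$ vanishes on the set of continuity points at which $F=0$.

The first fact and (2) give
$$p=\mathcal H_{UU}V-f_U^*S_x^*\zeta+(C_u^*\beta,0,\dots,0)+O(e). \tag{16}$$
Apply the second fact to $\mu_i$ and to $C_i(\cdot)$. If $\beta_i\ne0$, then $\mu_i\neq0$, so $C_i=0$, and hence $C_{i,u}v=O(e)$. Next apply it to $\dot y_k$. If $\zeta_k>0$, then $y_k=0$, so $\dot y_k=0$ by (15), and hence $S_{k,x}f_UV=O(e)$.

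In particular, $\beta$ and $\zeta\ge0$ are supported on active constraints. The first block of (16) and (4) give (14), and then (16) gives (8). Multiplying (16) by $V^*$ and using $\sum_i\mu_iC_{i,uu}\ge0$, we obtain
$$V^*p\ge Q(V)-Ke\,(|V|+|\beta|+|\zeta|).$$
By (14), this implies (9).

*Step 4: $t$ is an atom of $\Lambda$.* After multiplication by $\Lambda(\{t\})$, the densities become jumps, which we denote by brackets:
$$V=[U],\quad p=[P],\quad\beta=[\mu],\quad\zeta=\eta(\{\tau\}),\quad e=0,\quad[\lambda]=-S_x^*\zeta.$$
Therefore
$$p=-f_U(\tau-)^*S_x^*\zeta+(C_u(\tau-)^*\beta,0,\dots,0)+O(|V|).$$
If $|v|$ is below the threshold of Step 1, then (4) at $\tau-$ gives (14). Otherwise (14) holds because $\beta$ and $\zeta$ are bounded. Again (8) follows.

Let $U^\pm,\lambda^\pm$ be the one-sided limits at $\tau$. Taylor's formula and (5) give
$$H(U^\mp,\lambda^\pm)-H(U^\pm,\lambda^\pm)\ge\mp H_U(U^\pm,\lambda^\pm)V+\tfrac12Q(V).$$
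Adding the two inequalities and using (15), we find
$$[H_U]V\ \ge\ Q(V)+[\lambda]^*[f]\ =\ Q(V)-\sum_k\zeta_k[\dot y_k]\ \ge\ Q(V).$$
The argument of (13) with $h=0$ shows that $v^*[C_u^*\mu]\ge0$. This proves (9).

*Step 5: conclusion.* By Lemma 4.3 and (14), for $\Lambda$-a.e. $t$,
$$|v(t)|+|\beta(t)|+|\zeta(t)|\le K\sum_\tau\rho^{\operatorname{dist}(t,\tau)}e(\tau).$$
If $t$ is not an atom, every $e(\tau)$ equals the density of Lebesgue measure with respect to $\Lambda$ at $t$, and $\sum_\tau\rho^{\operatorname{dist}(t,\tau)}\le\sum_k\rho^{|k|}<\infty$. If $t$ is an atom, only the points of $\Gamma_0$ contribute. They have generation at most $1$, so the right side is at most $K\rho^{\operatorname{gen}(t)}/\Lambda(\{t\})$, and it vanishes for $t\notin\Gamma$. This proves (6) for $Du$, $D\mu$ and $\eta$. The bound for $D\lambda$ follows from (2). □

## 5 An analytical example: a contact set without boundary arcs

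Let $n=m=1$ and $d=2$. Consider the problem
$$\text{Minimize}\quad\int_0^T\Big(x+\tfrac12u^2-a\,u(t)\big(u(t-s_1)+u(t-s_2)\big)+\ell(t,X,U)\Big)dt \tag{17}$$
subject to
$$\dot x=u,\qquad x\ge0,\qquad \varphi\equiv\varepsilon,\qquad\psi\equiv0,\qquad x(T)=\varepsilon .$$
We assume
$$0<a<\tfrac14,\qquad\kappa:=1-4a,\qquad0<\varepsilon<\kappa^3T^2/8 .$$
The function $\ell\in C^2$ is a perturbation, and $\|\ell\|$ denotes the supremum of its first and second derivatives. For $a=0$ and $\ell=0$ this would be the classical problem of a string resting on a table, which has exactly one boundary arc.

**Theorem 5.1.** *If $\|\ell\|$ is sufficiently small, problem (17) has a unique solution. Let $Z=\{t\in[0,T]:x(t)=0\}$ be its contact set.*

*(i) Let $\ell=0$. Then $|Z|\ge T-\sqrt{8\varepsilon/\kappa^3}>0$. If (1) fails, $Z$ is a finite union of intervals and points. If (1) holds, $Z$ is nowhere dense.*

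*(ii) If (1) holds, then $Z$ is nowhere dense and has positive measure for every $\ell$ with sufficiently small norm.*

*Proof.* Extend functions by zero outside $[0,T]$ and put
$$Au(t)=\sum_{j=1,2}\big(u(t-s_j)+u(t+s_j)\big),\qquad t\in[0,T].$$
Then $\|A\|\le4$ in $L^2$ and in $L^\infty$. The quadratic part of (17) is $\frac12\langle u,(I-aA)u\rangle$. For small $\|\ell\|$ the functional is therefore strongly convex and has a unique minimizer $u\in L^2$.

Define $\lambda$ by (3), so that
$$u-aAu+\lambda=O(\|\ell\|)\quad\text{in }L^\infty. \tag{18}$$
Variations of $x$ by test functions show that $D\lambda=\eta-(1+O(\|\ell\|))\,dt$, as in (2). Here $\eta$ is a nonnegative measure carried by the compact set $Z\subset(0,T)$. Thus $\lambda$ is bounded, and so is $u$ by (18). We have obtained an extremal with $\lambda_0=1$. Assumption 3.1 is clear. Assumption 4.1 holds with $c_0=1-2a$ and $c_1=c_2=a$, up to terms $O(\|\ell\|)$.

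By Theorem 4.2, the extended control satisfies
$$Du=q\,dt-\sum_{t\in\Gamma}y(t)\,\delta_t,$$
where $q$ is bounded, $y$ is summable, $y(0)=-u(0+)$ and $y(T)=u(T-)$. By (15),
$$y(t)\le0\quad\text{for }t\in\Gamma\cap Z. \tag{19}$$

(i) Put $\Omega=[0,T]\setminus Z$. We have $q=0$ a.e. on $Z$. Differentiation of (18) gives
$$q=\mathbf 1_\Omega\,(1+aAq),\qquad y(t)=aAy(t)+\eta(\{t\})\quad\text{for }t\in\Gamma\cap(0,T). \tag{20}$$
The Neumann series for the first equation yields $\mathbf 1_\Omega\le q\le1/\kappa$. The problem is invariant under $x(t)\mapsto x(T-t)$, so $y(0)=y(T)$.

Suppose that $y(0)\le0$. At points with $y(t)>0$ we have $\eta(\{t\})=0$ by (19). Hence the positive part satisfies $y^+\le aAy^+$, and $4a<1$ forces $y^+=0$. Then $Du\ge0$ on $\mathbb R$. As $u$ has compact support, $u=0$, which contradicts $q\ge\mathbf 1_\Omega$.

Thus $y(0)>0$. Now (20) gives $y^-\le aAy^-$, so $y\ge0$. Induction on the generation then gives
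$$y(t)\ge a^{\operatorname{gen}(t)}y(0)>0\qquad\text{for all }t\in\Gamma.$$
By (19), $\Gamma\cap Z=\emptyset$. In particular, $\eta$ has no atoms.

Summing (20) gives $\sum y\le2y(0)+4a\sum y$. Since $Du$ has total mass zero,
$$|\Omega|\le\int q=\sum y\le2y(0)/\kappa .$$
Moreover, $0\le x(t)\le\varepsilon-y(0)t+t^2/(2\kappa)$. At $t=\sqrt{2\kappa\varepsilon}<T$ this gives $y(0)\le\sqrt{2\varepsilon/\kappa}$. The bound for $|Z|$ follows.

If (1) holds, then $\Gamma$ is dense, so $Z$ is nowhere dense. In every case, each component of $\Omega$ contains a point of $\Gamma$: otherwise $x$ would be positive and convex on an interval at whose ends it vanishes. If (1) fails, $\Omega$ therefore has finitely many components.

(ii) Mark the solution for $\ell=0$ by a bar, and let $\|\ell\|\to0$. Strong convexity gives $u\to\bar u$ in $L^2$. Hence $x\to\bar x$ uniformly and $\lambda\to\bar\lambda$ in $L^2$.

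The functions $\lambda(t)+2t$ are nondecreasing. They are uniformly Lipschitz near $0$ and $T$, where the constraint is inactive, and their limit is continuous by (i). The convergence of $\lambda$ is therefore uniform. By (18), $u\to\bar u$ in $L^\infty$. For small $\|\ell\|$ it follows that $y(0)$ and $y(T)$ are bounded below by a positive constant. It also follows that $\eta\ne0$, because $\bar\eta$ has density $1+aA\bar q\ge1$ on $\bar Z$.

Now regard $A$ as a matrix on $\ell^\infty(\Gamma)$, with the rows belonging to $0$ and $T$ replaced by zero. Take jumps in (3), apply the mean value theorem to $\ell_U$, and divide by the coefficient of $y(t)$. This gives
$$y=aAy+Ey+b,\qquad b\ge0,\quad b(0)=y(0),\quad b(T)=y(T).$$
The entries of $E$ are $O(\|\ell\|)$. An entry $E(t,t')$ vanishes unless $t$ is interior and $t'$ is a neighbour of $t$ or of an interior neighbour of $t$. If $t+s_j=T$, we have written the term $\ell_{u_j}(T-)$ as $O(\|\ell\|)\,y(T)$.

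Put $B=(I-\frac a2A)^{-1}$, which has nonnegative entries. The identity $B=I+\frac a2AB$ shows that $B(t',\cdot)\ge\frac a2B(t'',\cdot)$ whenever $t'$ is interior and $t''$ is its neighbour. Consequently $|EB|\le K\|\ell\|\,AB$ entrywise. For small $\|\ell\|$, the matrix $N=(\frac a2A+E)B$ is therefore nonnegative, and
$$\|N\|\le\frac{2a+K\|\ell\|}{1-2a}<1 .$$
The vector $z=B^{-1}y$ solves $z=Nz+b$, so $z\ge b$. Hence $y\ge Bb>0$ on $\Gamma$.

By (19), $Z$ avoids the dense set $\Gamma$. Theorem 4.2 then shows that $\eta$ is absolutely continuous. Since $\eta\ne0$ is carried by $Z$, we conclude that $|Z|>0$. □

**Remark (Rational approximation).** Let $\ell=0$, assume (1), and approximate the delays by pairs of rational ratio. The corresponding solutions satisfy $\kappa\|u_k-u\|_2\le a\|(A_k-A)u\|_2\to0$. The length of their longest boundary arc must tend to zero, since otherwise $x$ would vanish on an interval. The total length of the arcs stays bounded below by (i). Hence the number of boundary arcs tends to infinity.

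**Remark (Dense atoms).** The atoms allowed by (6) do occur. Assume (1). In (17) take $\ell=0$, $\varepsilon=0$ and $\psi\equiv-1$, and add a second control $\tilde u$ with cost $\frac12\tilde u^2$ and dynamics $\dot x=u+\tilde u$. Let $u$ solve
$$2u-aAu=-a(\mathbf 1_{[0,s_1)}+\mathbf 1_{[0,s_2)}).$$
The Neumann series shows that $u$ is a pure jump function with $-\frac12<u\le0$. Its interior jumps satisfy $2J=aAJ$, where $J(0):=u(0+)+1>0$ and $J(T):=-u(T-)\ge0$. Thus $J\ge0$, and $J>0$ on a dense set. Therefore $x=0$, $\tilde u=-u$, $\lambda=u$ and $\eta=dt+Du$ on $(0,T)$ define an extremal with $\lambda_0=1$. It is optimal by convexity, and its multiplier has a dense set of atoms.

## 6 State constraints of second order

Section 5 relied on the signs of the jumps. For a constraint of second order, a jump of either sign is incompatible with a boundary arc, and this leads to a generic statement. Consider (P) without mixed constraints, with $x=(q,\dot q)$ and
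$$\ddot q=F(t,X)+\sum_{j=0}^dB_ju(t-s_j),\qquad L=\tfrac12U^*RU+\ell(t,X),\qquad S=c^*q-h(t), \tag{21}$$
where $S$ is scalar. Put $b_j=c^*B_j$. Let $\mathcal R$ be the open convex set of symmetric matrices $R$ such that $V^*RV\ge Q(V)$ for some form $Q$ as in Assumption 4.1.

**Theorem 6.1.** *Suppose that the orbit $O$ of $0$ is dense in $[0,T]$ and does not contain $T$. For Lebesgue almost every $(R,b_0,\dots,b_d)$ with $R\in\mathcal R$, the following holds for every choice of the other data. If an extremal of (21) has $\lambda_0=1$ and $\hat u(0+)\ne\psi(0-)$, then it has no boundary arc.*

For $d=2$, the hypothesis on $O$ holds under (1) whenever $T\notin s_1\mathbb Z+s_2\mathbb Z$.

*Proof.* Step 1 of the proof of Theorem 4.2 applies, so $\hat u$ has bounded variation. Let $v(t)$ be its jump at $t\in O$, with $v(0)=\hat u(0+)-\psi(0-)$, and define $V$ as in Lemma 4.3.

The component of $\lambda$ that belongs to $\dot q$ is continuous, because $S$ does not depend on $\dot q$. Since $T\notin O$, taking jumps in (3) gives
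$$\sum_j\chi(t+s_j)\big(RV(t+s_j)\big)_j=0,\qquad t\in O\setminus\{0\}.$$
These are the Euler equations of the form $\sum_{\tau\in O}V(\tau)^*RV(\tau)$ on $\ell^2(O)$, with $v(0)$ prescribed. The form is bounded, coercive and linear in $R$. Hence $v(t)=G_R(t)v(0)$, with matrices $G_R(t)$ that are real analytic in $R\in\mathcal R$. Put $G_R(t)=0$ for $t<0$.

Let $I\subset(0,T)$ be an open interval with rational endpoints. Choose $t_1,\dots,t_m\in O\cap I$ of distinct generations. Let $\mathcal M_I$ be the $m\times m$ matrix with rows $\sum_jb_jG_R(t_i-s_j)$. If $I$ lies in a boundary arc, then $c^*\ddot q=\ddot h$ has no jumps in $I$, and so $\mathcal M_Iv(0)=0$.

A nonzero analytic function on a connected open set vanishes only on a null set, and there are countably many intervals $I$. It therefore suffices to show that $\det\mathcal M_I$ is not identically zero. Take $b_0=(1,\dots,1)$, $b_1=\dots=b_d=0$ and
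$$\tfrac12U^*RU=\sum_{k=1}^m\Big(\tfrac12u_{0,k}^2-a_k\,u_{0,k}\sum_{j\ge1}u_{j,k}\Big),\qquad 0<a_k<\frac1{2d}.$$
Then $\mathcal M_I=(\gamma_i(a_k))_{i,k}$, where $\gamma_i(a)$ is the sum of $a^{\text{length}}$ over all walks from $t_i$ that end at their first visit to $0$. The function $\gamma_i$ vanishes at $a=0$ to order exactly $\operatorname{gen}(t_i)$. Thus $\gamma_1,\dots,\gamma_m$ are linearly independent, and $\det\mathcal M_I\ne0$ for suitable $a_1,\dots,a_m$. □

## 7 A singular control problem with one state delay and one control delay

We now turn to the problem class of [12] itself, with one state delay $r>0$, one control delay $s>0$ and no pure state constraint. Let $T=r+s$. For parameters $\varepsilon>0$ and $c\in\mathbb R$, minimize $\int_0^TL\,dt$, where
$$\begin{aligned}
L={}&x_1^2+x_1x_3+\tfrac52x_3^2-2x_3\big(x_1(t-r)+x_3(t-r)\big)-2x_4(x_1+x_3)\\
&-\varepsilon\,t(T-t)\,x_3+c\,(x_1-x_3),
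\end{aligned}\tag{22}$$
subject to
$$\dot x_1=x_2,\quad\dot x_2=u_1,\quad\dot x_3=u_2,\quad\dot x_4=u_2(t-s),\qquad|u_1|\le1,\qquad x_1(T)=0 .$$
All histories and initial values are zero. In this section, subscripts denote components.

**Theorem 7.1.** *There is $K=K(r,s)$ such that, for every sufficiently small $\varepsilon>0$, there is a number $c$ for which problem (22) has a unique solution with the following properties. The control $u_1$ has a continuous switching function $\sigma$, and with $Z=\{t:\sigma(t)=0\}$,*
$$u_1=-\operatorname{sign}\sigma\ \text{ off }Z,\qquad u_1=-2\varepsilon\ \text{ a.e. on }Z,\qquad|Z|\ge T-K\varepsilon^{1/4}>0.$$

*(i) If $r/s$ is rational, finitely many singular arcs cover $[0,T]$ up to a set of measure at most $K\varepsilon^{1/4}$.*

*(ii) If $r/s$ is irrational, $Z$ is nowhere dense. There is no singular arc, every interval contains a bang-bang arc, and no function equal to $u_1$ almost everywhere is Riemann integrable.*

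The lower bound for $|Z|$ comes from a local decay estimate, in the spirit of energy methods for free boundaries [3].

**Lemma 7.2.** *There is $\theta>0$ with the following property. Let $\sigma\in H^2(-1,1)$ satisfy $D^4\sigma=u-\mathfrak m$, where $u$ is bounded, $u\sigma=-|\sigma|$, and $\mathfrak m$ is a measure. If $|\sigma|\le\theta$ and $|\mathfrak m|((-1,1))\le\theta$, then $|\sigma|\le\theta/16$ on $[-\frac12,\frac12]$.*

*Proof.* Fix a smooth cutoff $0\le\xi\le1$ with compact support in $(-1,1)$ that equals $1$ on $I=[-\frac12,\frac12]$. Testing the equation with $\xi^4\sigma$ gives
$$\int\sigma''(\xi^4\sigma)''+\int\xi^4|\sigma|\le\theta^2 .$$
The first integral is at least $\frac12\|\xi^2\sigma''\|_2^2-K\int\xi^2\sigma'^2-K\theta^2$. Moreover,
$$\int\xi^2\sigma'^2=-\int\xi^2\sigma\sigma''+\tfrac12\int(\xi^2)''\sigma^2\le K\theta\,\|\xi^2\sigma''\|_2+K\theta^2 .$$
Hence $\int_I(\sigma''^2+|\sigma|)\le K\theta^2$, and so $|\sigma'|\le K\theta$ on $I$. It follows that
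$$\sup_I\sigma^2\le\int_I\big(\sigma^2+2|\sigma\sigma'|\big)\le K\theta^3 .$$
The constant is absolute, and the claim follows for small $\theta$. □

*Proof of Theorem 7.1.* *Step 1: reduction to a tracking problem.* Identify $[0,T)$ with the circle $\mathbb R/T\mathbb Z$, and let $(\Theta v)(t)=v(t+r \bmod T)$. This operator is unitary in $L^2$. For functions with zero history,
$$\langle\Theta v,\tilde v\rangle=\int_0^T\big(v(t)\tilde v(t-r)+\tilde v(t)v(t-s)\big)\,dt .$$
Put $h(t)=\varepsilon t(T-t)$ and $y=(2\Theta-I)x_3$. Since $x_4(t)=x_3(t-s)$, the cost equals
$$\tfrac12\|x_1\|^2+\tfrac12\|y-x_1\|^2-\langle h,x_3\rangle-c\int_0^T(y-x_1)\,dt .$$
Let $z=\sum_{k\ge1}2^{-k}\Theta^kh$. Then $(2\Theta^{-1}-I)z=h$, and so $\langle h,x_3\rangle=\langle z,y\rangle$. Up to an additive constant, the cost is therefore
$$\tfrac12\|x_1-z\|^2+\tfrac12\|y-x_1-z-c\|^2 . \tag{23}$$
The function $z$ is Lipschitz on the circle, $\|z\|_\infty\le K\varepsilon$, and
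$$D^2z=-2\varepsilon\,dt+2\varepsilon T\sum_{k\ge1}2^{-k}\,\delta_{-kr\bmod T}. \tag{24}$$

Let $x_1$ be the unique minimizer of $\|x_1-z\|$ over the compact convex set defined by $|\ddot x_1|\le1$ and $x_1(0)=\dot x_1(0)=x_1(T)=0$. It is Lipschitz on the circle. The second term in (23) vanishes exactly for
$$x_3=c+\sum_{k\ge1}2^{-k}\Theta^{-k}(x_1+z),$$
which is also Lipschitz. Choose $c$ so that $x_3(0)=0$. Then $u_1=\ddot x_1$ and $u_2=\dot x_3$ are admissible, and they form the unique solution.

*Step 2: the switching function.* The value $0$ is interior to the set of attainable values of $x_1(T)$. The multiplier rule for the convex tracking problem therefore gives $\nu\in\mathbb R$ such that
$$\sigma(t)=\int_t^T(\tau-t)(x_1-z)(\tau)\,d\tau+\nu(T-t)$$
satisfies $u_1\sigma=-|\sigma|$. We have $\sigma(T)=0$, $\sigma''=x_1-z$ and $D^4\sigma=u_1-D^2z$.

Comparison with $x_1=0$ gives $\|\sigma''\|_2\le\|z\|_2\le K\varepsilon$. Two integrations by parts, in which all boundary terms vanish, give
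$$\int|\sigma|=-\int\sigma\ddot x_1=-\int\sigma''x_1\le K\varepsilon^2 .$$
Consequently $\|\sigma\|_\infty\le K_1\varepsilon$ for some constant $K_1$.

*Step 3: the size of $Z$.* Let $\varrho_0=(K_1\varepsilon/\theta)^{1/4}$. Suppose that $t\in(\varrho_0,T-\varrho_0)$ satisfies
$$|D^2z|\big((t-\varrho,t+\varrho)\big)\le\theta\varrho\qquad\text{for }0<\varrho\le\varrho_0. \tag{25}$$
Apply Lemma 7.2 successively to $\tau\mapsto\varrho^{-4}\sigma(t+\varrho\tau)$ for $\varrho=2^{-k}\varrho_0$, $k=0,1,\dots$ This gives $|\sigma|\le\theta\varrho^4$ on $[t-\varrho,t+\varrho]$ for all these $\varrho$. Hence $\sigma(t)=0$.

The total variation of $D^2z$ is at most $4\varepsilon T$. By the Hardy–Littlewood maximal inequality, (25) fails only on a set of measure at most $K\varepsilon$. Thus $|Z|\ge T-K\varepsilon^{1/4}$.

The functions $\sigma,\sigma',\sigma'',\sigma'''$ have bounded variation, and the pointwise derivative of such a function vanishes a.e. on its zero set. Applying this four times and using (24), we obtain $u_1=-2\varepsilon$ a.e. on $Z$.

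*Step 4: the ratio of the delays.* If $r/s$ is rational, (24) has finitely many atoms. For $\varepsilon\le\theta/8$, condition (25) holds at all points whose distance from these atoms is at least $4\varepsilon T/\theta$. This proves (i).

If $r/s$ is irrational, the atoms are dense. Then $\sigma'''=\dot x_1-\dot z$ has a jump in every interval, so $\sigma$ vanishes on no interval. In every neighbourhood of a density point of $Z$, each of the sets $\{u_1=-2\varepsilon\}$ and $\{|u_1|=1\}$ therefore has positive measure. Every representative of $u_1$ is discontinuous at these points, and they form a set of measure $|Z|>0$. This proves (ii). □

## 8 Conclusion

For first order state constraints under Assumptions 3.1 and 4.1, the regularity problem raised in [12] has an answer that needs no rationality assumption. The multiplier consists of a bounded density and exponentially decaying atoms at the breaking points of the control delays. With a single control delay there are only finitely many atoms.

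The arc structure does depend on the arithmetic of the delays. Boundary arcs can break up into nowhere dense sets of positive measure, and this is stable under perturbation of the integrand. Singular arcs can break up in the same way with only one state delay and one control delay. A junction theory for arbitrary delays must therefore allow for such sets. The example in section 5 also shows that rounding the delays can give convergent controls while the number of arcs diverges.

Some questions remain open. Assumption 3.1 excludes constraints that are influenced only by delayed controls. For constraints of higher order with incommensurate control delays, we do not know whether the multiplier can have a singular continuous part under the strict Legendre condition. Finally, the constant $c$ in section 7 is specially chosen, and we have not shown that this example is stable under perturbation.
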